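\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{asm}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Convergence Proof for Federated Knowledge Distillation with Heterogeneous Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated knowledge distillation (FedKD) with heterogeneous compression alternates a step along compressed client gradients with a distillation step at the server. Liu, Liu, Liu, Zhang, and Han state an $O(1/\sqrt T)$ convergence theorem for this scheme. Their proof obtains its central residual estimate by citation and treats the two steps as simultaneous. We give a self-contained proof based on one observation: the Taylor expansion can be centered at the actual model while the objective is evaluated at the error-corrected model. The residual then has no first-order effect. For simultaneous steps, one telescoping sum gives the stated inequality with its unspecified constant equal to zero. For the actual, sequential steps, one more quadratic identity gives the inequality with an explicit constant, and the $O(1/\sqrt T)$ rate, under the original assumptions. An example shows that this constant must grow with $T$ when the step size is held fixed.
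\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} knowledge distillation (FedKD) lets clients with different model architectures train together. The server averages the models that share an architecture, called a prototype, and then applies knowledge distillation (KD) to each average~\cite{lin}. Liu \emph{et al.}~\cite{source} reduce the communication cost by letting every client choose its own gradient compressor and store what it does not send in a residual. Their main convergence result~\cite[Theorem~1]{source} bounds the average squared gradient over $T$ rounds by $O(1/\sqrt T)$.

A proof has to control two errors. The first comes from compression. In~\cite{source} it leads to a sum of inner products between gradients and residual differences, which is declared bounded by a constant $C_k$ with a reference to~\cite{karimireddy}. The second arises because the KD gradient is evaluated after averaging. The proof in~\cite{source} replaces it with the KD gradient before averaging and does not estimate the difference. The usual tools handle these errors by two separate perturbation arguments, the second of which needs an extra hypothesis. We therefore ask:

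\textbf{Key Question}: Can both errors be handled by one telescoping sum, under the original assumptions?

They can, and we obtain the following results.
\begin{itemize}
\item \textbf{No Residual Cross Term}. One Taylor inequality proves the bound with $C_k=0$ for the recursion that the proof in~\cite{source} analyzes. There is no summation by parts and no comparison between gradients at actual and error-corrected models.
\item \textbf{Convergence of the Actual Algorithm}. The same inequality and one identity prove the theorem for sequential steps. We use no bound on the gradients or their dissimilarity, and no Gr\"onwall argument.
\item \textbf{Scope of the Guarantees}. Our $C_k$ is bounded independently of $T$ for step sizes $O(1/\sqrt T)$, as the rate requires. The stronger reading, in which this also holds at a fixed step size, is false for the actual algorithm. We also explain why the separate regret theorem of~\cite{source} is vacuous as first stated.
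\end{itemize}

Section~II discusses earlier work, and Section~III fixes the model. Section~IV states the convergence theorem, Section~V treats the regret statement, and Section~VI concludes. All proofs are in the Appendix.

\section{Related Work}

Our argument draws on two lines of work.

\subsection{Gradient Compression with Error Feedback}
The standard analysis of error feedback follows a virtual iterate, namely the model that would result if the residual were transmitted. Stich \emph{et al.}~\cite{stich} used this device, building on perturbed iterate analysis~\cite{mania}. Karimireddy \emph{et al.}~\cite{karimireddy} gave the non-convex argument, which is the simplest earlier one we know; see also~\cite{framework}. These proofs expand the objective at the virtual iterate. They then exchange the gradient there for the gradient at the actual iterate, using Lipschitz continuity and Young's inequality.

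We keep the virtual iterate but expand at the actual one, through a form of the folklore three-point descent inequality. The exchange step disappears. Moreover, the noise only has to be centered given the current model, as assumed in~\cite{source}, rather than given the whole history. The residual contributes $O(\eta)$ to our bound at step size $\eta$, as it does in~\cite{source}, whereas~\cite{karimireddy} obtains $O(\eta^2)$ in its setting.

\subsection{Sequential Gradient Steps}
A client step followed by a server step is an incremental gradient method, and such methods are known to be biased at a constant step size~\cite{bertsekas}. Mai \emph{et al.}~\cite{mai} analyze federated learning with a server step, assuming a bound on the difference between server and client gradients. Another approach assumes that each summand is bounded below and solves a recursion with a growth factor~\cite{khaled,mishchenko}.

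We instead borrow a correction term from imaging. Hurault \emph{et al.}~\cite[Proposition~3.1 and Eq.~(9)]{hurault}, building on~\cite{gribonval}, regard a gradient step as a proximal step and obtain an objective that decreases under deterministic alternation. Our potential is their objective evaluated at virtual iterates. We verify its descent directly, with noise and residuals, and observe that it also bounds the bias with respect to the original objective. No result from these papers is used as a black box.

\section{System Model and Preliminaries}

\subsection{Federated Knowledge Distillation}
Fix a prototype $p$ with client set $\mathcal N_p$, local losses $f_n$, and KD loss $\mathcal L^p_{\rm KD}$, all defined on $\mathbb R^d$. For a weight $\lambda\ge0$, put
\[
f=\frac1{|\mathcal N_p|}\sum_{n\in\mathcal N_p}f_n,\qquad
h=\lambda\mathcal L^p_{\rm KD},\qquad F=f+h .
\]
Let $x_t$ be the model broadcast in round $t$, and let $y_{t+1}$ be the average formed in that round. In~\cite{source} they are denoted by $\boldsymbol\omega^p_t$ and $\bar{\boldsymbol\omega}^p_t$. The initial model $x_0$ is deterministic.

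We adopt the conventions of the analysis in~\cite{source}. The step size $\eta$ is constant during the $T$ rounds. Distillation is one gradient step of size $\lambda\eta$ on $\mathcal L^p_{\rm KD}$, which is the same function in every round. The optimal value $F^*=\inf F$ is finite.

\subsection{Gradient Compression with Residual Accumulation}
Client $n$ enters round $t$ with a residual $e_t^n$, where $e_0^n=0$. It computes a stochastic gradient $g_t^n$ at $x_t$, sends a compressed version $\tilde g_t^n$ of $e_t^n+g_t^n$, and keeps
\[
e_{t+1}^n=e_t^n+g_t^n-\tilde g_t^n .
\]
The compressor may depend on the client, the round, and the history. The server averages the models $x_t-\eta\tilde g_t^n$ and then distills. Let $e_t$ and $\xi_t$ be the averages of $e_t^n$ and $g_t^n-\nabla f_n(x_t)$ over $\mathcal N_p$, and set $\delta_t=\xi_t+e_t-e_{t+1}$. One round of FedKD is then
\begin{equation}\label{eq:seq}
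\begin{aligned}
y_{t+1}&=x_t-\eta\bigl(\nabla f(x_t)+\delta_t\bigr),\\
x_{t+1}&=y_{t+1}-\eta\nabla h(y_{t+1}).
\end{aligned}
\end{equation}
Replacing $\nabla h(y_{t+1})$ with $\nabla h(x_t)$, as the proof in~\cite{source} does, gives the simultaneous update
\begin{equation}\label{eq:sim}
x_{t+1}=x_t-\eta\bigl(\nabla F(x_t)+\delta_t\bigr).
\end{equation}

\section{FedKD with Heterogeneous Compression}

\subsection{Convergence Analysis}
A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The five assumptions of~\cite{source} are the following, for all $n\in\mathcal N_p$ and all $t$.

\begin{asm}[Smooth Local Losses]\label{a:first}
$f_n$ is $L_l$-smooth.
\end{asm}
\begin{asm}[Smooth KD Loss]
$\mathcal L^p_{\rm KD}$ is $L_p$-smooth.
\end{asm}
\begin{asm}[Unbiasedness]
$\E[g_t^n\mid x_t]=\nabla f_n(x_t)$.
\end{asm}
\begin{asm}[Bounded Variance]
$\E\|g_t^n-\nabla f_n(x_t)\|^2\le\sigma^2$.
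\end{asm}
\begin{asm}[Bounded Residual]\label{a:last}
$\E\|e_t^n\|^2\le\Gamma_{\max}$.
\end{asm}

Write $a=L_l$, $b=\lambda L_p$, and $\Delta=F(x_0)-F^*$. As in~\cite{source}, let
\[
L=a+b,\qquad C_g=3(2\Gamma_{\max}+\sigma^2).
\]

\begin{thm}[Convergence with Explicit Constants]\label{thm:main}
Suppose that Assumptions~\ref{a:first}--\ref{a:last} hold, $0<\eta\le1/(4L)$, and $T\ge1$. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(x_t)\|^2
\le\frac{4(\Delta+C_k)}{3\eta T}+\frac{4L}{3}\eta C_g ,
\end{equation}
with the following values of $C_k$.
\begin{itemize}
\item[(a)] For the simultaneous update~\eqref{eq:sim}, $C_k=0$.
\item[(b)] For the FedKD update~\eqref{eq:seq},
\[
C_k=D+\bigl[(1+5b\eta\sqrt T)^2-1\bigr]B,
\]
where $D=\eta(C_g+\|\nabla h(x_0)\|^2)$ and $B=\Delta+D+L\eta^2TC_g$.
\end{itemize}
If also $\eta\le c/\sqrt T$ for a fixed $c>0$, then $C_k$ is bounded independently of $\eta$ and $T$. For $\eta=c/\sqrt T$, the right side of~\eqref{eq:main} is therefore $O(1/\sqrt T)$.
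\end{thm}

Inequality~\eqref{eq:main} and the resulting rate are the two conclusions of~\cite[Theorem~1]{source}, where $C_k$ is an unspecified finite constant. The range of step sizes is the one used in its proof.

\subsection{Dependence on the Number of Rounds}
At a fixed step size, the constant in part~(b) grows with $T$. No proof can avoid this.

\begin{prop}[Necessary Growth of $C_k$]\label{prop:sharp}
Let $a=b=1$, $0<\eta\le1/8$, and $\sigma^2,\Gamma_{\max}>0$. There is an instance of~\eqref{eq:seq} that satisfies Assumptions~\ref{a:first}--\ref{a:last} and has $\Delta>0$, for which~\eqref{eq:main} forces
\[
C_k\ge(\eta^2T/4-1)\Delta\qquad\text{for every }T.
\]
\end{prop}

Thus the term of order $b^2\eta^2T\Delta$ in part~(b) is a real cost of distilling after averaging. In particular, $C_k$ cannot be a function of the residual bound alone.

\section{FedKD with Adaptive Heterogeneous Compression}

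Theorem~\ref{thm:main} allows any rule for selecting compressors, provided Assumptions~\ref{a:first}--\ref{a:last} hold. The ASCEND rule of~\cite{source} treats three compressors as bandit arms with rewards in $[-1,1]$. A warm-up of fixed length initializes each score $Q(s)$ to an empirical mean. Afterwards the rule selects a uniformly random arm with probability $\epsilon_t$, and an arm of highest score otherwise. On receiving reward $r$ from arm $s$, it replaces $Q(s)$ with $(1-\eta_q)Q(s)+\eta_q r$, where $\eta_q\in(0,1]$ is fixed.

The original version of~\cite{source} also states an $O(\sqrt{MT})$ regret bound for rewards with $M$ stationary segments. It rests on Assumption~8 there, which requires every arm to have been selected at least $\pi_{\min}j>0$ times in the first $j$ rounds of a segment. For $j=1$, this asks for three arms in one round. The assumption never holds, so the statement is vacuous. Nor can the assumption simply be removed.

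\begin{prop}[Linear Regret]\label{prop:regret}
For every fixed $\eta_q\in(0,1]$ and every schedule $(\epsilon_t)$, there are independent, stationary rewards in $[-1,1]$ on which this rule has expected regret $\Omega(T)$.
\end{prop}

Such rewards satisfy the other two assumptions of that regret analysis, piecewise stationarity and sub-Gaussian concentration. A revised version of~\cite{source} keeps the convergence theorem and announces a different regret bound, about which we make no claim.

\section{Conclusion}
Centering the Taylor expansion at the actual model removes the first-order effect of the compression residual. A quadratic correction to the potential accounts for the order of averaging and distillation. Together they reduce the convergence theorem to one telescoping sum. Like the analysis in~\cite{source}, ours keeps the KD loss fixed, and soft targets that change between rounds remain to be treated.

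\appendix

\subsection{Proof of Theorem~\ref{thm:main}}
The functions $f$, $h$, and $F$ are smooth with constants $a$, $b$, and $L$. Averaging the assumptions over clients, and using convexity of the squared norm, gives
\begin{equation}\label{eq:moments}
\E[\xi_t\mid x_t]=0,\quad \E\|\xi_t\|^2\le\sigma^2,\quad \E\|e_t\|^2\le\Gamma_{\max}.
\end{equation}
Hence both $\E[2\|\xi_t\|^2+3\|e_t\|^2]$ and $\E\|\delta_t\|^2$ are at most $C_g$. The gradients are Lipschitz, so the iterates are square integrable by induction, and all expectations below are finite.

\begin{lem}[Three-Point Inequality]\label{lem:taylor}
If $\varphi$ is $\ell$-smooth, then for all $z,e,u,\xi\in\mathbb R^d$,
\begin{multline*}
\varphi\bigl(z-\eta(e+u+\xi)\bigr)-\varphi(z-\eta e)\\
\le-\eta\ip{\nabla\varphi(z)}{u+\xi}
+\ell\eta^2\bigl(\|u\|^2+2\|\xi\|^2+3\|e\|^2\bigr).
\end{multline*}
\end{lem}
\begin{proof}
Expand both values to first order at $z$. The linear terms in $e$ cancel. The two remainders total at most $\frac12\ell\eta^2(\|e+u+\xi\|^2+\|e\|^2)$, and $\|e+u+\xi\|^2\le2\|u\|^2+4\|\xi\|^2+4\|e\|^2$.
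\end{proof}

From now on, $G_t=\nabla F(x_t)$.

\begin{proof}[Proof of part (a)]
By~\eqref{eq:sim}, $x_{t+1}-\eta e_{t+1}=x_t-\eta(e_t+G_t+\xi_t)$. Lemma~\ref{lem:taylor} at $z=x_t$ and~\eqref{eq:moments} give
\begin{multline*}
\E F(x_{t+1}-\eta e_{t+1})-\E F(x_t-\eta e_t)\\
\le-\eta(1-L\eta)\E\|G_t\|^2+L\eta^2C_g .
\end{multline*}
Sum over $t<T$, and use $e_0=0$, $F\ge F^*$, and $1-L\eta\ge3/4$.
\end{proof}

\begin{proof}[Proof of part (b)]
Since $b\eta\le1/4$, the map $y\mapsto x+\eta\nabla h(y)$ is a contraction for each $x$. Thus $x=y-\eta\nabla h(y)$ has a unique solution $y$, which is a Lipschitz function of $x$. Let $y_0$ be the solution for $x=x_0$. By~\eqref{eq:seq}, $y_t$ is then this function of $x_t$ for every $t\ge0$. Put
\begin{align*}
q_t&=\nabla f(x_t),& v_t&=q_t+k_t,\\
k_t&=\nabla h(y_t),& w_t&=q_t+k_{t+1}.
\end{align*}
Then $x_t=y_t-\eta k_t$, and~\eqref{eq:seq} becomes
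\begin{equation}\label{eq:shift}
\begin{aligned}
x_{t+1}-\eta e_{t+1}&=x_t-\eta(e_t+w_t+\xi_t),\\
y_{t+1}-\eta e_{t+1}&=y_t-\eta(e_t+v_t+\xi_t).
\end{aligned}
\end{equation}
We repeat the argument of part~(a) with the potential
\[
\Phi_t=f(x_t-\eta e_t)+h(y_t-\eta e_t)-\tfrac\eta2\|k_t\|^2-F^* .
\]

\emph{Descent.} Apply Lemma~\ref{lem:taylor} to $f$ at $x_t$ and to $h$ at $y_t$, along the two lines of~\eqref{eq:shift}. The terms linear in the noise add up to $-\eta\ip{v_t}{\xi_t}$. This has mean zero, because $v_t$ is a function of $x_t$. The other first-order terms combine through the identity
\begin{multline*}
\ip{q_t}{w_t}+\ip{k_t}{v_t}+\tfrac12\|k_{t+1}\|^2-\tfrac12\|k_t\|^2\\
=\tfrac12\|v_t\|^2+\tfrac12\|w_t\|^2,
\end{multline*}
which is checked by expanding the squares. With $\alpha=\frac12-b\eta$ and $\beta=\frac12-a\eta$, we obtain
\begin{equation}\label{eq:descent}
\E[\Phi_{t+1}-\Phi_t]\le-\eta\,\E\bigl[\alpha\|v_t\|^2+\beta\|w_t\|^2\bigr]+L\eta^2C_g .
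\end{equation}
Here $\alpha,\beta\ge1/4$ and $\alpha+\beta\ge3/4$.

\emph{Endpoints.} Lemma~\ref{lem:taylor} for $h$, with $(z,e,u,\xi)=(y_t,e_t,k_t,0)$, gives
\[
h(x_t-\eta e_t)-h(y_t-\eta e_t)\le\tfrac{3\eta}4\bigl(\|e_t\|^2-\|k_t\|^2\bigr).
\]
Since $F(x_t-\eta e_t)\ge F^*$, it follows that
\[
\E\Phi_t\ge\tfrac\eta4\E\|k_t\|^2-\eta C_g .
\]
The same lemma with $(z,e,u,\xi)=(x_0,0,-k_0,0)$ gives
\begin{align*}
\Phi_0&\le\Delta+\eta\ip{\nabla h(x_0)}{k_0}-\tfrac\eta4\|k_0\|^2\\
&\le\Delta+\eta\|\nabla h(x_0)\|^2 .
\end{align*}
Summing~\eqref{eq:descent} therefore yields, for $0\le m\le T$,
\begin{equation}\label{eq:energy}
\tfrac\eta4\E\|k_m\|^2+\eta\sum_{t<m}\E\bigl[\alpha\|v_t\|^2+\beta\|w_t\|^2\bigr]\le B .
\end{equation}

\emph{Return to $\nabla F$.} For a random sequence $Z$, use the norm $\|Z\|_T=(\eta\sum_{t<T}\E\|Z_t\|^2)^{1/2}$. From~\eqref{eq:energy} and $\eta C_g\le B$ we read off
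\begin{gather*}
\min\{\|v\|_T,\|w\|_T\}\le\sqrt{4B/3},\\
\|v\|_T\le2\sqrt B,\quad\|k\|_T\le2\sqrt{BT},\quad\|\delta\|_T\le\sqrt{BT}.
\end{gather*}
Smoothness of $h$ gives
\begin{align*}
\|G_t-v_t\|&\le b\|x_t-y_t\|=b\eta\|k_t\|,\\
\|G_t-w_t\|&\le b\|x_t-y_{t+1}\|=b\eta\|v_t-k_t+\delta_t\|.
\end{align*}
In the norm $\|\cdot\|_T$, the sequence $G$ is thus within $5b\eta\sqrt{BT}$ of both $v$ and $w$. Consequently,
\begin{align*}
\|G\|_T^2&\le\tfrac43(1+5b\eta\sqrt T)^2B\\
&=\tfrac43\bigl(\Delta+C_k+L\eta^2TC_g\bigr).
\end{align*}
Division by $\eta T$ gives~\eqref{eq:main}.

Finally, if $\eta\le c/\sqrt T$, then $b\eta\sqrt T\le bc$, $D\le c(C_g+\|\nabla h(x_0)\|^2)$, and $B\le\Delta+D+Lc^2C_g$. Hence $C_k$ is bounded independently of $\eta$ and $T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
Take one client in dimension one, with exact gradients that are transmitted in full, so that $\xi_t=e_t=0$. Let $\mu=\eta/(1-\eta)$, $A>0$, $x_0=0$, and
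\[
f(x)=\tfrac12(\mu-1)x^2-Ax,\qquad h(x)=\tfrac12x^2 .
\]
Both functions are $1$-smooth, $F'(x)=\mu x-A$, and $\Delta=A^2/(2\mu)$. Update~\eqref{eq:seq} reads
\[
x_{t+1}=(1-2\eta^2)x_t+\eta(1-\eta)A,
\]
so $x_t$ increases to $A/(2\mu)$. Hence $F'(x_t)^2\ge A^2/4\ge\eta\Delta/2$ for all $t$. Since $L=2$, inequality~\eqref{eq:main} forces
\[
C_k\ge\tfrac38\eta^2T\Delta-\Delta-2\eta^2TC_g .
\]
Choose $A$ so that $\Delta\ge16C_g$.
\end{proof}

The failure at a fixed step size also occurs for nonnegative losses. If $f(x)=(x-A)^2/2$ and $h(x)=x^2/2$, then $F'(x_t)\to-\eta A/(2-\eta)$. For large $A$, this again rules out a $C_k$ that is independent of $T$.

\subsection{Proof of Proposition~\ref{prop:regret}}
The example is an instance of the hot stove effect~\cite{denrell}.
\begin{proof}
Arms 2 and 3 always pay $0$, so their scores remain $0$. In each round, independently, arm 1 offers $1$ with probability $2/3$ and $-1$ otherwise. Every selection of arm 2 or 3 therefore costs $1/3$ in regret.

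Choose $j\ge1$ with $(1-\eta_q)^j<1/2$, and divide the rounds after warm-up into blocks of length $j+1$. With probability $3^{-j}$, arm 1 offers $-1$ in each of the first $j$ rounds of a given block. On this event, either another arm is selected in those rounds, or they end with
\[
Q(1)\le-1+2(1-\eta_q)^j<0 .
\]
In the latter case, the next round selects arm 2 or 3 with conditional probability at least $2/3$, whether it explores or not. Each block thus contributes at least $2\cdot3^{-j-2}$ to the expected regret.
\end{proof}

\end{document}
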